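# An $\mathcal O(\log(1/\varepsilon))$ primal-dual method for M-matrix complementarity problems, with extensions to non-linear problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a primal-dual method for linear complementarity problems defined by a non-singular M-matrix, symmetric or not. Each iteration solves one linear system and multiplies a componentwise error bound by $3/4$, whatever the dimension and the condition number. The resulting $\mathcal O(\log(1/\varepsilon))$ bound extends to two-sided constraints. It is optimal among dimension-free bounds for deterministic methods that access the matrix only through such systems.

A second method handles the sum of a P-matrix and an arbitrary separable maximal monotone operator, at a cost governed by a maximum-principle constant of the matrix. For strictly row diagonally dominant matrices with positive diagonal, it gives a randomized algorithm whose running time is linear up to polylogarithmic factors in the dimension, conditioning and accuracy.

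Finally, consider monotone complementarity problems whose Jacobians are Lipschitz continuous Z-matrices. Given the Lipschitz constant and a bound on the norm of a solution, we reach residual $\delta$ with $\mathcal O(\delta^{-2/5}\log^2(n/\delta))$ linear systems.

**keywords.** complementarity problem, M-matrix, obstacle problem, primal-dual, Newton method, maximum principle, complexity.

**AMS subject classification.** 90C60, 90C33, 90C51, 47H05, 65K15, 49M15.

## Introduction

A Newton-type method for a complementarity problem spends most of its time solving linear systems, so the number of these systems is a natural measure of its complexity. One would like to know how much harder a problem becomes when its equations are replaced by complementarity conditions and, in particular, whether the price must grow with the dimension $n$.

For monotone linear complementarity problems, interior point methods need $\mathcal O(\sqrt n\log(1/\varepsilon))$ systems [19]. For smooth non-linear problems, the Newton proximal extragradient method of Monteiro and Svaiter [20] has an iteration bound free of $n$, but it delegates a linearized variational inequality to a black box in each iteration. The same holds for its search-free version [1], and the recent methods with optimal rate $\mathcal O(1/k^{5/2})$, up to logarithms, also rely on constrained subproblems [16, 24, 25]. Sicre and Svaiter [22] replaced the black box by a linear solver, by merging the hybrid proximal extragradient method with a primal-dual interior point method. Their bounds contain an additive term of order $\sqrt n$ times a logarithm, and the ergodic one also carries a factor $n^{1/6}$.

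Many complementarity problems of very large dimension obey a maximum principle, which in algebraic terms means that the matrix is an M-matrix. Examples are monotone discretizations of obstacle problems, optimal stopping of Markov chains, and flow diffusion on graphs. For this class, Chandrasekaran's method [4] and the primal-dual active set method [15] need $\mathcal O(n)$ systems; see also [3]. Vladu [23] showed that an interior point method needs only $\mathcal O(n^{1/3}\log(1/\varepsilon))$ iterations when the M-matrix is symmetric. As far as we know, this is the best earlier bound on the number of systems for general symmetric M-matrices that depends only logarithmically on accuracy and conditioning.

Other approaches use more than a linear solver. Multigrid methods [14] use a hierarchy of meshes, and the proximal Galerkin method [17] solves a non-linear equation in each outer iteration. The nearly linear time algorithm for flow diffusion [7] and the almost linear time algorithm for convex flows [6] are sequential graph algorithms that apply to the symmetric case.

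In this work we show that the dimension plays no role for M-matrices. A small change in the primal-dual Newton system gives an error bound that contracts by $3/4$ per system (Theorem 2.2). Two-sided constraints cost a constant factor more (Theorem 3.2). No deterministic method based on these systems has a better dimension-free order (Theorem 4.1).

We then treat inclusions $0\in Mx+q+B(x)$, where $M$ is a P-matrix and $B$ is any separable maximal monotone operator. The number of systems is $\mathcal O(\chi^2\log(2\kappa\chi)\log(1/\varepsilon))$, where $\kappa$ bounds the condition number and $\chi$ bounds the failure of the maximum principle (Theorem 5.3). For strictly row diagonally dominant matrices with positive diagonal one has $\chi=1$. This yields nearly linear expected running time and, in the symmetric case, polylogarithmic parallel depth (Corollary 6.2).

Last, we return to the smooth monotone problem of [22]. When the Jacobians are Z-matrices and a bound on a solution is known, we obtain the exponent $2/5$ using only a linear solver, with $n$ appearing only inside a logarithm (Theorem 7.2).

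All results are in exact real arithmetic. They do not improve the factor $\sqrt n$ for general monotone matrices, for which $\chi$ can be large.

Section 1 collects the matrix estimates that we need. Sections 2 and 3 treat one-sided and two-sided constraints, and Section 4 proves the lower bound. Sections 5 and 6 deal with separable inclusions and their arithmetic cost, and Section 7 with smooth non-linear problems.

## 1 M-matrices, P-matrices and the maximum principle

Inequalities, absolute values, maxima and positive parts $v^+$ of vectors are taken componentwise, and $e$ is the vector of ones. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_2$ for the Euclidean ones.

A square matrix $M$ is a *Z-matrix* if its off-diagonal entries are non-positive. In that case
$$v\ge0,\quad v_i=0\quad\Longrightarrow\quad (Mv)_i\le0. \tag{1}$$
An *M-matrix* is a non-singular Z-matrix with entrywise non-negative inverse. A *P-matrix* is a matrix whose principal minors are all positive.

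**Proposition 1.1** ([2, Chapter 6]). *A Z-matrix is an M-matrix if and only if it is a P-matrix. Consequently, M-matrices are preserved by taking principal submatrices and by adding non-negative diagonal matrices, and every Z-matrix with positive definite symmetric part is an M-matrix.*

The next result is a discrete form of Kato's inequality.

**Lemma 1.2.** *Let $M$ be an M-matrix and $s\ge0$. If $(Mv)_i\le s_i$ whenever $v_i>0$, then $Mv^+\le s$. If moreover $s=0$, then $v\le0$.*

*Proof.* If $v_i>0$, apply (1) to $v^+-v$ to get $(Mv^+)_i\le(Mv)_i\le s_i$. Otherwise apply (1) to $v^+$ to get $(Mv^+)_i\le0$. The last claim follows from $M^{-1}\ge0$. □

For a diagonal matrix $\Theta$ with diagonal entries $\theta_i\in[0,1]$, let
$$M_\Theta=(I-\Theta)M+\Theta .$$
We call $M_\Theta v=b$ a *Newton system* for $M$. It prescribes the components of $v$ with $\theta_i=1$. On the set $C$ of remaining indices it is, up to row scaling, a system with matrix $M_{CC}+D$, where $D\ge0$ is diagonal. These are the systems solved by interior point and active set methods.

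If $M$ is a P-matrix, then $\det M_\Theta>0$, because it is a convex combination of $1$ and the principal minors of $M$. By compactness,
$$\chi(M)=\max_\Theta\|M_\Theta^{-1}\Theta\| \tag{2}$$
is finite, and $\Theta=I$ shows that $\chi(M)\ge1$. Constants of this kind appear in the error bounds of Chen and Xiang [8]. Taking $\Theta=D(I+D)^{-1}$ gives
$$\|(M+D)^{-1}D\|\le\chi(M)\qquad\text{for every diagonal }D\ge0. \tag{3}$$

An operator $B:\mathbb R^n\rightrightarrows\mathbb R^n$ is *separable* if $B(x)=\beta_1(x_1)\times\dots\times\beta_n(x_n)$.

**Lemma 1.3.** *Let $M$ be a P-matrix and let $B$ be separable and monotone. If $s\in B(x+h)$, $s'\in B(x'+h')$, $r=Mx+s$ and $r'=Mx'+s'$, then*
$$\|x-x'\|\le\chi(M)\|h-h'\|+(1+\chi(M))\|M^{-1}\|\,\|r-r'\|.$$

*Proof.* Write $\Delta x=x-x'$, and similarly for the other vectors. By monotonicity, $\Delta s_i(\Delta x_i+\Delta h_i)\ge0$ for each $i$. Hence $(I-\Theta)\Delta s=\Theta(\Delta x+\Delta h)$ for some $\Theta$ as above. Substituting $\Delta s=\Delta r-M\Delta x$ gives $M_\Theta\Delta x=(I-\Theta)\Delta r-\Theta\Delta h$. With $Q=M_\Theta^{-1}\Theta$ this reads
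$$\Delta x=(I-Q)M^{-1}\Delta r-Q\Delta h,$$
and (2) gives the bound. □

We say that $M$ is *diagonally dominant with margin* $\mu>0$ if $M_{ii}-\sum_{j\ne i}|M_{ij}|\ge\mu$ for all $i$.

**Lemma 1.4.** *Such a matrix is a P-matrix, and it satisfies $\|M^{-1}\|\le1/\mu$ and $\chi(M)=1$.*

*Proof.* The first claim follows from Gershgorin's theorem. If $|v_i|=\|v\|$, then
$$|(M_\Theta v)_i|\ge((1-\theta_i)\mu+\theta_i)\|v\|.$$
For $\Theta=0$ this bounds $\|M^{-1}\|$. For $M_\Theta v=\Theta h$ it gives $\|v\|\le\|h\|$. □

## 2 A primal-dual method with rounded scaling

Throughout this section and the next, $M$ is an $n\times n$ M-matrix, $q\in\mathbb R^n$, and $s(x)=Mx+q$. Given $l\in[-\infty,\infty)^n$, we consider the mixed complementarity problem
$$x\ge l,\qquad s(x)\ge0,\qquad s_i(x)>0\ \Rightarrow\ x_i=l_i. \tag{4}$$
An index with $l_i=-\infty$ corresponds to a free variable and an equation. It is classical that (4) has a unique solution $x^*$. This also follows from Theorem 5.3, whose proof does not use the present section.

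A point is *feasible* if it satisfies the two inequalities in (4). The solution is the least feasible point [13].

**Lemma 2.1.** *If $x$ is feasible, then $x\ge x^*$.*

*Proof.* If $x_i^*>x_i$, then $x_i^*>l_i$, so $(M(x^*-x))_i=-s_i(x)\le0$. Apply Lemma 1.2. □

**Algorithm 1**

**Initialization** Choose $\omega>0$ with $M\omega\ge0$, a feasible $x_0$, and $\delta_0>0$ such that $x_0-x^*\le\delta_0\omega$.

**Iterations** For $k=1,2,\dots$

**0)** Set $x=x_{k-1}$, $s=s(x)$, $\tau=\delta_{k-1}/2$, and
$$C=\{i\mid x_i-l_i\ge\tau\omega_i\},\qquad D=\operatorname{diag}\Big(\frac{s_i}{\tau\omega_i}\Big)_{i\in C}.$$

**1)** Compute $d$ such that
$$(M_{CC}+D)\,d_C=s_C,\qquad d_i=0\quad(i\notin C). \tag{5}$$

**2)** Set $x_k=x-d$ and $\delta_k=\frac34\delta_{k-1}$.

We make three comments on the method.

i) Each iteration solves one Newton system and computes one product with $M$.

ii) For $l=0$, the primal-dual Newton step for the equations $x_is_i=0$ solves $(M+\operatorname{diag}(s_i/x_i))d=s$. System (5) is the same one with each $x_i$ rounded down to $0$ or to $\tau\omega_i$.

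iii) Penalties proportional to the residual of a known function are used in the regularity theory of the obstacle problem [18, Chapter IV], and iterated corrections of an upper bound are used in optimal stopping [9]. What we add is the uniform contraction obtained from a single linear system.

**Theorem 2.2.** *Algorithm 1 is well defined. For every $k\ge1$ the point $x_k$ is feasible, $x_k\le x_{k-1}$, and*
$$0\le x_k-x^*\le(3/4)^k\delta_0\,\omega .$$

*Proof.* Assume that $x=x_{k-1}$ is feasible and that $x-x^*\le\delta_{k-1}\omega=2\tau\omega$. Then $D\ge0$, so $M_{CC}+D$ is an M-matrix. Thus (5) has a unique solution, and $d\ge0$.

We first show that $x_k$ is feasible. Since $M$ is a Z-matrix, $M_{CC}\omega_C\ge(M\omega)_C\ge0$. Hence $(M_{CC}+D)\tau\omega_C\ge s_C$, and so $d_C\le\tau\omega_C$. By the definition of $C$, we get $x_k\ge l$. On $C$ we have $s_C(x_k)=Dd_C\ge0$. For $i\notin C$, (1) gives $s_i(x_k)=s_i-(Md)_i\ge0$. Therefore $x_k$ is feasible, and $x_k\ge x^*$ by Lemma 2.1.

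Next we bound $d$ from below. Let
$$p=(x-x^*-\tau\omega)^+ .$$
Then $0\le p\le\tau\omega$. If $i\notin C$, then $x_i-x_i^*\le x_i-l_i<\tau\omega_i$, so $p_i=0$. Moreover,
$$M(x-x^*-\tau\omega)=s-s(x^*)-\tau M\omega\le s,$$
and Lemma 1.2 gives $Mp\le s$. Since $p\le\tau\omega$, we also have $Dp_C\le s_C$. Adding the two inequalities,
$$(M_{CC}+D)\,p_C\le2s_C .$$
Hence $d\ge p/2$, and
$$x_k-x^*\le\tau\omega+p-d\le\tau\omega+\tfrac12p\le\tfrac32\tau\omega=\delta_k\omega .$$
The theorem follows by induction. □

The initialization requires no knowledge of the solution.

**Corollary 2.3.**

1. *Suppose that each $l_i$ is $0$ or $-\infty$, and that $q\neq0$. With $x_0=\omega=\|q\|M^{-1}e$ and $\delta_0=2$, we have $0\le x_k-x^*\le2(3/4)^k\omega$.*
2. *Suppose that $Me\ge0$, $q=0$ and $l^+\ne0$. With $\omega=e$, $\delta_0=\|l^+\|$ and $x_0=\delta_0e$, we have $\|x_k-x^*\|\le(3/4)^k\|l^+\|$.*

*In the excluded cases $q=0$ and $l^+=0$, respectively, the solution is $x^*=0$.*

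*Proof.* In both items $\omega>0$, $M\omega\ge0$, and $x_0$ is feasible. From $s(x^*)\ge0$ we get $x^*\ge-M^{-1}q$. This vector is at least $-\omega$ in item 1 and equals $0$ in item 2. Now apply Theorem 2.2. □

Item 2 covers the discrete obstacle problem for the finite-difference Laplacian, on any grid and in any space dimension. With $M=I-\alpha P$, where $P$ is stochastic and $0\le\alpha<1$, it covers optimal stopping, uniformly in the chain and in the discount factor.

## 3 Two-sided constraints

Now let $u\in(-\infty,\infty]^n$ with $u\ge l$, and let $x^*$ be the unique solution of
$$l\le x\le u,\qquad s_i(x)>0\Rightarrow x_i=l_i,\qquad s_i(x)<0\Rightarrow x_i=u_i. \tag{6}$$
The least-element argument of Section 2 no longer applies directly. We start from the unconstrained solution and tighten the two bounds alternately, using the following step.

**Lemma 3.1.** *Suppose that $Me\ge0$, $\delta>0$, $x\ge l-\delta e$, and that $s_i(x)>0$ implies $x_i\le l_i-\delta/4$. Let $U$ be a set of indices that contains $\{i\mid s_i(x)<0\}$ and on which $x_i\ge l_i$. With six Newton systems one can compute $x'$ such that*

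1. *$\max\{x,\,l-\frac34\delta e\}\le x'\le x+\frac14\delta e$ and $x'_U=x_U$;*
2. *$s_i(x')<0$ implies $i\in U$;*
3. *$s_i(x')>0$ implies $x_i'\le l_i-\frac3{16}\delta$.*

*Proof.* Freeze the variables in $U$ at the values $x_U$. On the complement $V$ of $U$, consider problem (4) with matrix $M_{VV}$ and lower bound $\max\{x,l-\frac34\delta e\}$. Let $v$ be its solution, extended by $x_U$.

The point $x_V+\frac14\delta e_V$ is feasible for this problem, because $s_V(x)\ge0$ and $M_{VV}e_V\ge0$. It exceeds $v_V$ by at most $\delta/4$. Since $(3/4)^5<1/4$, five iterations of Algorithm 1 give a point $w$ with $w_U=x_U$ and
$$s_V(w)\ge0,\qquad v\le w\le\min\{v+\tfrac1{16}\delta e,\ x+\tfrac14\delta e\}.$$

Suppose that $i\in V$ and $s_i(v)>0$. Then $v_i=l_i-\frac34\delta$ or $v_i=x_i$. In the second case, (1) gives $s_i(x)\ge s_i(v)>0$. In both cases, therefore, $v_i\le l_i-\delta/4$. It follows that $s_C(v)=0$ on the set
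$$C=\{i\in V\mid w_i>l_i-\tfrac3{16}\delta\}.$$

The sixth system defines $x'$ by $s_C(x')=0$ and $x'=w$ outside $C$. Then
$$M_{CC}(w-x')_C=s_C(w)\ge0,\qquad M_{CC}(x'-v)_C=-M_{C,C^c}(w-v)_{C^c}\ge0 .$$
Hence $v\le x'\le w$, which proves item 1. By (1), $s_i(x')\ge s_i(w)\ge0$ for $i\in V\setminus C$, and $s_i(x')\le s_i(x)\le0$ for $i\in U$. Together with $s_C(x')=0$ and the definition of $C$, these inequalities prove items 2 and 3. □

**Theorem 3.2.** *Let $\omega>0$ with $M\omega\ge0$, let $x_0=-M^{-1}q$, and let $\delta_0>0$ satisfy $l-\delta_0\omega\le x_0\le u+\delta_0\omega$. With $12k$ further Newton systems one can compute $x_k$ such that the solution of (6) satisfies*
$$|x_k-x^*|\le(3/4)^k\delta_0\,\omega .$$

*Proof.* After scaling the variables we may assume that $\omega=e$. Call $x$ a *$\delta$-solution* if
$$l-\delta e\le x\le u+\delta e,\qquad s_i(x)>0\Rightarrow x_i\le l_i-\tfrac\delta4,\qquad s_i(x)<0\Rightarrow x_i\ge u_i+\tfrac\delta4 .$$
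Since $s(x_0)=0$, the point $x_0$ is a $\delta_0$-solution.

Given a $\delta$-solution $x$, apply Lemma 3.1 with $U=\{i\mid x_i\ge u_i+\delta/4\}$. The result satisfies $x'\le u+\delta e$, and $s_i(x')<0$ implies $x_i'\ge u_i+\delta/4$.

We can therefore apply to $x'$ the mirror image of the lemma, obtained by the substitution $(x,q,l,u)\mapsto(-x,-q,-u,-l)$, with $U'=\{i\mid x_i'\le l_i-\frac3{16}\delta\}$. The result $x''$ satisfies $x''\le u+\frac34\delta e$, and both implications above hold for it with $\frac3{16}\delta$ in place of $\frac\delta4$. On $U'$ we have $x_i''=x_i'\ge l_i-\frac34\delta$. Elsewhere, $x''_i\ge x_i'-\frac14\delta\ge l_i-\frac7{16}\delta$. So $x''$ is a $\frac34\delta$-solution, obtained with twelve systems.

It remains to bound the error of a $\delta$-solution $x$. If $x_i-\delta>x_i^*$, then $x_i^*<u_i$ and $x_i>l_i$, so $s_i(x)\le0\le s_i(x^*)$. Lemma 1.2, applied to $x-\delta e-x^*$, gives $x-x^*\le\delta e$. The opposite inequality follows by symmetry. □

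## 4 A lower bound

Consider deterministic methods that know $q$ and learn about $M$ only by queries. A query is a pair $(\Theta,b)$, and its answer is the solution $v$ of $M_\Theta v=b$ together with $Mv$. Each iteration of Algorithm 1 is one query.

**Theorem 4.1.** *Let $k\ge1$ and $n=4(k+2)^2$. For every deterministic method that makes $k$ queries there is an instance of (4), with $l=0$, $\|q\|\le1$, and an M-matrix satisfying $Me\ge\frac34e$ and $\|M\|\le\frac54$, on which the output $x$ has $\|x-x^*\|\ge\frac12\,32^{-k-1}$.*

*Proof.* Split the variables into blocks $0,\dots,k+1$ of size $m=4(k+2)$, indicated by superscripts. We take $M=I-P$, where $(Pv)^0=0$ and
$$(Pv)^{j+1}=\frac1{4m}\Big(\langle e,v^j\rangle\,e+\langle g_j,v^j\rangle f_{j+1}\Big),\qquad j=0,\dots,k .$$
The vectors $f_j$ and $g_j$ will lie in $[-1,1]^m$ and satisfy, for $j\le k$,
$$\langle g_j,e\rangle=0,\qquad \langle e,f_j^+\rangle=m/8,\qquad g_j=1\text{ on the support of }f_j. \tag{7}$$
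Then $P$ is non-negative with row sums at most $1/4$, so $M$ has the stated properties.

Let $g_0$ have $m/2$ entries equal to $1$ and $m/2$ equal to $-1$, and let $f_0=g_0^+/4$. Set $q^0=-f_0$ and $q^j=32^{-j}e$ for $j\ge1$. Problem (4) is equivalent to $x=(Px-q)^+$. By (7) and induction on $j$, its solution is
$$x^{*j}=32^{-j}f_j^+ .$$

We choose $f_t$ and $g_t$ when query $t$ is made, in such a way that the answers $v_1,\dots,v_k$ satisfy
$$\langle g_j,v_t^j\rangle=0\qquad(1\le t\le j\le k). \tag{8}$$
The Newton system is $v=b+(I-\Theta)Pv$, and it is solved block by block. Under (8), the vectors $v_t$ and $Mv_t$ involve only the $f_j,g_j$ with $j\le t$. So we can answer query $t$ by setting the inner products in (8) to zero, provided that our later choices respect (8).

When query $t$ is made, the blocks $v_1^t,\dots,v_{t-1}^t$ are known, and $v_t^t=a+\operatorname{diag}(\lambda)f_t$ for known vectors $a$ and $\lambda$. Let $g_t$ be a vertex of the polytope
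$$\{g\in[-1,1]^m\mid g\perp e,\ a,\ v_1^t,\dots,v_{t-1}^t\}.$$
At most $k+1$ of its entries lie in $(-1,1)$. Since its entries sum to zero, the set $S$ on which $g_t=1$ has at least $m/2-(k+1)=k+3$ elements.

Next take a vertex $f$ of $\{f\in[-1,1]^S\mid\langle\lambda_S,f\rangle=0\}$ and extend it by zero. At least $k+2$ of its entries are $\pm1$. After changing its sign if necessary, $\langle e,f^+\rangle\ge(k+2)/2=m/8$. Scale $f$ down to obtain equality, and call the result $f_t$. Then (7) and (8) hold for $j=t$.

None of the $k$ answers depends on $f_{k+1}$. The choices $f_{k+1}=e$ and $f_{k+1}=-e$ give solutions at distance $32^{-k-1}$ from each other, and the output is at least half this distance from one of them. □

On these instances, Corollary 2.3 gives error at most $\frac83(3/4)^k$ with $k+1$ queries. The dimension-free deterministic complexity of the class is therefore $\Theta(\log(1/\varepsilon))$.

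## 5 Separable monotone inclusions

We now drop the sign condition on $M$ and allow arbitrary separable non-linearities. The problem is
$$0\in Mx+q+B(x),\qquad B=\beta_1\times\dots\times\beta_n, \tag{9}$$
where each $\beta_i:\mathbb R\rightrightarrows\mathbb R$ is maximal monotone. It includes (4), (6), $\ell_1$ penalties, and semilinear equations with discontinuous monotone terms. We assume the following.

**h.1)** $M$ is a P-matrix with $\|M^{-1}\|\le1$, and numbers $\kappa\ge\|M\|$ and $\chi\ge\chi(M)$ are known.

**h.2)** For each $i$ we can evaluate a function $\phi_i$ such that $\phi_i(t)\in\beta_i(t)$ on the domain of $\beta_i$, $\phi_i=-\infty$ to the left of this domain, and $\phi_i=+\infty$ to its right.

The normalization in h.1) is obtained by multiplying (9) by an upper bound on $\|M^{-1}\|$. We measure the error by
$$\rho(x)=\min\big\{\max\{\|x'-x\|,\ \|Mx+q+s\|\}\ \big|\ s\in B(x')\big\}.$$
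This function is continuous and vanishes exactly at the solutions of (9). By Lemma 1.3,
$$\|x-x'\|\le3\chi\,(\rho(x)+\rho(x')). \tag{10}$$

The method works in phases, each of which halves a bound $\delta\ge\rho(\bar x)$. Replacing $\beta_i(t)$ by $\delta^{-1}\big(\beta_i(\bar x_i+\delta t)+(M\bar x+q)_i\big)$, we may describe a phase under the normalization
$$q=0,\qquad\bar x=0,\qquad\rho(0)\le1. \tag{11}$$
If the normalized phase returns $y$, the new point is $\bar x+\delta y$.

Let
$$W=\lceil9\chi\rceil,\qquad V=\kappa W,\qquad\tau=\frac1{8\ln(16V)},\qquad\gamma=\frac{\tau}{8\chi^2},\qquad K=\Big\lceil\frac{16}\gamma\Big\rceil .$$
Note that $\tau<1/4$. Let $\hat\phi_i$ be $\phi_i$ truncated to $[-V,V]$, let $t_j=j/8$ and $\sigma(t)=1/(1+\exp(-t))$, and define
$$b_i(t)=\frac t{8W}+\hat\phi_i(-W)+\sum_{j=-8W}^{8W-1}\big(\hat\phi_i(t_{j+1})-\hat\phi_i(t_j)\big)\,\sigma\Big(\frac{t-t_j}\tau\Big).$$
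We write $b(y)=(b_i(y_i))_i$ and $D(y)=\operatorname{diag}(b_i'(y_i))$.

Logistic smoothing of complementarity conditions goes back to Chen and Mangasarian [5]. The stability of derivatives on boxes, expressed in (12) below, is the property exploited for matrix scaling in [12].

**Lemma 5.1.** *For all $t$,*
$$\frac1{8W}\le b_i'(t)\le1+\frac V\tau,\qquad|b_i''(t)|\le\frac{b_i'(t)}\tau. \tag{12}$$
*For $|t|\le W-1$,*
$$\hat\phi_i(t-\tfrac14)-\tfrac14\le b_i(t)\le\hat\phi_i(t+\tfrac14)+\tfrac14. \tag{13}$$
*Under (11), a vector $h$ with $\|h\|\le2$ and $\|b(h)\|\le2$ can be found with $\mathcal O(\log V)$ bisection steps in each coordinate.*

*Proof.* The coefficients in the sum are non-negative and add up to at most $2V$. Also $0<\sigma'\le1/4$ and $|\sigma''|\le\sigma'$. These facts give (12).

If $|t-t_j|\ge1/8$, then $\sigma((t-t_j)/\tau)$ is within $1/(16V)$ of $0$ or of $1$, according to the sign of $t-t_j$. Replace these factors by $0$ or $1$, at a total cost of at most $1/8$. Bound the remaining factors by $1$ from above or by $0$ from below. The sum then telescopes to the value of $\hat\phi_i$ at a grid point within $1/4$ of $t$. The linear term has absolute value at most $1/8$, so (13) follows.

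Under (11), the graph of $\beta_i$ meets $[-1,1]^2$. By (13), $b_i(-2)\le5/4$ and $b_i(2)\ge-5/4$. So either one of the points $\pm2$ serves as $h_i$, or $b_i$ changes sign on $[-2,2]$. In the latter case we bisect, and the upper bound on $b_i'$ limits the number of steps. □

**Algorithm 2** (one phase, under (11))

**Initialization** Compute $h$ as in Lemma 5.1, set $y_0=h$, and define
$$G_k(y)=My+b(y)-\Big(1-\frac kK\Big)\big(Mh+b(h)\big).$$

**Iterations** For $k=1,\dots,K$, compute $d$ such that
$$\big\|(M+D(y_{k-1}))\,d+G_k(y_{k-1})\big\|\le\frac\gamma{32W}, \tag{14}$$
and set $y_k=y_{k-1}+d$.

**Proposition 5.2.** *Under (11), the output of Algorithm 2 satisfies $\rho(y_K)\le1/2$.*

*Proof.* We first prove by induction that
$$\|D(y_k)^{-1}G_k(y_k)\|\le\gamma. \tag{15}$$
It holds for $k=0$, since $G_0(y_0)=0$. Assume it for $k-1$. Let $D=D(y_{k-1})$ and $Q=(M+D)^{-1}D$, and let $r$ be the vector inside the norm in (14). By (12), $\|D(y)^{-1}r\|\le\gamma/4$ for every $y$. We have
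$$d=QD^{-1}\big(r-G_{k-1}(y_{k-1})\big)-\frac1K(I-Q)\big(h+M^{-1}b(h)\big),$$
so (3) gives
$$\|d\|\le\frac54\chi\gamma+\frac{8\chi}K\le2\chi\gamma\le\frac\tau4 .$$
Now $G_k(y_k)=r+b(y_k)-b(y_{k-1})-Dd$. By (12), $b_i'$ varies by a factor of at most $\exp(1/4)$ along the step. Taylor's formula then yields
$$\|D(y_k)^{-1}G_k(y_k)\|\le\frac\gamma4+\frac{\exp(1/4)}{2\tau}(2\chi\gamma)^2=\frac{1+\exp(1/4)}4\,\gamma\le\gamma .$$
This proves (15).

Let $y=y_K$. By (12), moving $y_i$ by $\pm\tau$ changes $b_i$ by at least $\tau b_i'(y_i)/3\ge\gamma b_i'(y_i)$. Hence (15) and the intermediate value theorem give a point $y'$ with
$$\|y'-y\|\le\tau,\qquad My+b(y')=0 .$$
Apply Lemma 1.3 to the operator $b$, the points $y$ and $0$, and the shifts $y'-y$ and $h$. We get
$$\|y\|\le\chi(2+\tau)+2(1+\chi)\le7\chi .$$
Therefore $\|y'\|\le W-1$, and $s=-My$ satisfies $\|s\|\le7\kappa\chi<V-\frac14$.

Since $s=b(y')$, we can use (13) at $y_i'$, and the bound on $\|s\|$ allows us to remove the truncation:
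$$\phi_i(y_i'-\tfrac14)\le s_i+\tfrac14,\qquad\phi_i(y_i'+\tfrac14)\ge s_i-\tfrac14 .$$
By Minty's theorem, the graph of $\beta_i$ contains a point $(y_i'+a_i,\,s_i-a_i)$. Monotonicity and the last two inequalities force $|a_i|\le1/4$. Hence $\rho(y)\le\frac14+\tau\le\frac12$. □

**Theorem 5.3.** *Under h.1) and h.2), problem (9) has a unique solution $x^*$. Given $x_0$, $\delta_0\ge\rho(x_0)$ and $0<\varepsilon<\delta_0$, one can compute $x$ with $\rho(x)\le\varepsilon$ and $\|x-x^*\|\le3\chi\varepsilon$ by solving*
$$\mathcal O\Big(\chi^2\log(2\kappa\chi)\,\log\frac{2\delta_0}\varepsilon\Big)$$
*Newton systems to the accuracy (14). The implied constant is absolute.*

*Proof.* By Proposition 5.2, $j$ phases produce a point $x_j$ with $\rho(x_j)\le2^{-j}\delta_0$. By (10), $(x_j)$ is a Cauchy sequence, and its limit solves (9). Inequality (10) also gives uniqueness and the bound on $\|x-x^*\|$. Each phase solves $K=\mathcal O(\chi^2\log(2\kappa\chi))$ systems. □

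## 6 Arithmetic and parallel complexity

Adding a non-negative diagonal matrix preserves diagonal dominance, so fast linear solvers apply to every system in Algorithm 2. We use the following known result.

**Theorem 6.1** ([10, 11]; [21] for the parallel statement). *Let $A$ be an $n\times n$ matrix with $m$ non-zero entries, diagonally dominant with margin $1$, and let $\eta\in(0,1)$. A randomized algorithm finds $d$ with $\|Ad-b\|\le\eta\|b\|$ in an expected number $m\log^{\mathcal O(1)}(2n\|A\|/\eta)$ of arithmetic operations. If $A$ is symmetric, this can be done with expected parallel depth $\log^{\mathcal O(1)}(2n\|A\|/\eta)$.*

The cited works measure the error in other norms, which changes $\eta$ by a factor polynomial in $n\|A\|$. A failed run is detected from its residual and repeated.

**Corollary 6.2.** *Let $M$ have $m$ non-zero entries and be diagonally dominant with margin $\mu>0$, and let $\kappa=\|M\|/\mu$. Suppose that exponentials, logarithms and the functions $\phi_i$ are evaluated at unit cost, and that a pair $x_0$, $s_0\in B(x_0)$ is given. For $\varepsilon\in(0,1)$, a randomized algorithm finds $x$ such that the solution of (9) satisfies*
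$$\|x-x^*\|\le\frac\varepsilon\mu\,\|Mx_0+q+s_0\|$$
*in an expected number*
$$m\,\log^{\mathcal O(1)}(2n\kappa)\,\log(2/\varepsilon)$$
*of operations. If $M$ is symmetric, the expected parallel depth is $\log^{\mathcal O(1)}(2n\kappa)\log(2/\varepsilon)$.*

*Proof.* Divide (9) by $\mu$. By Lemma 1.4, Theorem 5.3 applies with $\chi=1$ and $\delta_0=\|Mx_0+q+s_0\|/\mu$. Each $b_i$ is then a sum of a bounded number of terms. By (12) and (15), the matrices and right-hand sides in (14) have norms polynomial in $2\kappa$, and so does the inverse of the tolerance. These matrices have margin $1$, so Theorem 6.1 applies. □

Matrices with margin zero, such as graph Laplacians, can be regularized. If (9) has a solution $x^*$, and $x^\mu$ solves the problem with $M+\mu I$ in place of $M$, then Lemmas 1.3 and 1.4 give $\|x^\mu-x^*\|\le2\|x^*\|$. So $x^\mu$ satisfies (9) with residual at most $3\mu\|x^*\|$, while the cost of approximating $x^\mu$ is polylogarithmic in $1/\mu$.

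## 7 The smooth monotone complementarity problem with Z-matrix Jacobians

Let $\Omega=\mathbb R^N\times\mathbb R_+^{n-N}$, with normal cone operator $\mathbf N_\Omega$ and Euclidean projection $P_\Omega$. As in [22], the problem is
$$0\in T(z),\qquad T=F+\mathbf N_\Omega .$$
We assume the following.

**a.1)** $F$ is monotone on $\Omega$.

**a.2)** $F$ is differentiable, and $DF$ is $L$-Lipschitz continuous on $\Omega$ in the Euclidean norm, with $L$ known.

**a.3)** $DF(z)$ is a Z-matrix for every $z\in\Omega$.

**a.4)** There is a solution with $\|z^*\|_2\le R$, where $R>0$ is known.

Fix a tolerance $0<\delta\le LR^2$, increasing $L$ if necessary. Define
$$K=\Big\lceil\Big(\frac{5LR^2}\delta\Big)^{2/5}\Big\rceil,\qquad A_k=\frac{k^{5/2}}{LR},\qquad a_k=A_k-A_{k-1},\qquad\xi=\frac R{K^{5/2}},$$
$$\ell=\|DF(0)\|_2+25LR,\qquad\Lambda=\log\frac{n\,(\|F(0)\|_2+\ell R)}\delta .$$
Then $A_K\le29R/\delta$ and $1/k\le a_k/A_k\le5/(2k)$. The map $F$ is $\ell$-Lipschitz on $\{z\in\Omega\mid\|z\|_2\le25R\}$.

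Our outer iteration is the anchored proximal point method, and each resolvent is computed by Newton steps along Minty's path. This scheme follows [16, 25]. We give its analysis because the linearized problems will be solved inexactly, by Algorithm 1.

**Lemma 7.1.** *Let $0<a\le A_K$, $c\in\mathbb R^n$, $y\in\Omega$ and $p=(I+aT)^{-1}(c)$. Suppose that $\|c\|_2,\|p\|_2\le3R$ and $\|y\|_2\le8R$. Then one can compute $z$ and $v\in T(z)$ with*
$$\|av+z-c\|_2\le\xi \tag{16}$$
*using $\mathcal O(\Lambda+aL\|y-p\|_2)$ evaluations of $F$ and $DF$, and $\mathcal O(\Lambda)$ linear systems per evaluation.*

*Proof.* Let $\Delta=\|y-p\|_2\le11R$ and $\eta=\xi/(8(1+a\ell)^2)$. Note that $aL\eta\le1/8$ and $\log(R/\eta)=\mathcal O(\Lambda)$. For $t\in[0,1]$, let $p_t$ be the zero of the $1$-strongly monotone operator
$$H_t(z)=taF(z)+z-tc-(1-t)y+\mathbf N_\Omega(z).$$
Thus $p_0=y$ and $p_1=p$.

For $t>0$ we have $\frac{1-t}t(y-p_t)\in H_1(p_t)$. Monotonicity of $H_1$ then gives $\|p_t-y\|_2\le\Delta$. The same inclusion implies $\frac{t-t'}t(p_t-y)\in H_{t'}(p_t)$ for $0\le t'<t$. Therefore
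$$\|p_t-p_{t'}\|_2\le\frac{t-t'}t\,\Delta. \tag{17}$$

Linearize $F$ in $H_t$ at a point $w\in\Omega$ with $\|w\|_2\le25R$. The result is an instance of (4) with
$$M=I+taDF(w),\qquad q=ta\big(F(w)-DF(w)w\big)-tc-(1-t)y .$$
By a.1), a.3) and Proposition 1.1, $M$ is an M-matrix with $\|M^{-1}\|_2\le1$. Also $\|q\|_2\le a\big(\|F(0)\|_2+\frac L2(25R)^2\big)+8R$. The vector $\omega$ in Corollary 2.3, item 1, has $\|\omega\|_2\le\sqrt n\|q\|_2$. So $\mathcal O(\Lambda)$ systems give a point $w'\in\Omega$ within Euclidean distance $\eta$ of the solution of the linearized problem. Strong monotonicity and a.2) yield
$$\|w'-p_t\|_2\le\frac{taL}2\|w-p_t\|_2^2+\eta. \tag{18}$$

A *trial* of length $J$ starts from $w_0=y$ and performs $2J$ such steps, with $t_j=\min\{j/J,1\}$ in step $j$. It is abandoned if some $\|w_j\|_2$ exceeds $25R$. Otherwise, with $w=w_{2J}$, it sets
$$z=P_\Omega(c-aF(w)),\qquad v=F(z)-F(w)+\frac{c-z}a\in T(z),$$
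and tests (16). We run trials with $J=1,2,4,\dots$ until one succeeds. It suffices to show that a trial succeeds when $J\ge8aL\Delta$ and $4^{-J}\Delta\le\eta$.

Let $E_j=\|w_j-p_{t_j}\|_2$, so that $E_0=0$. If $j\le J$ and $E_{j-1}\le\Delta/j+2\eta$, then (17) gives $\|w_{j-1}-p_{t_j}\|_2\le2\Delta/j+2\eta$. By (18),
$$E_j\le\Big(\frac{aL\Delta}J+aL\eta\Big)\Big(\frac{2\Delta}j+2\eta\Big)+\eta\le\frac\Delta{j+1}+2\eta .$$
For $j>J$, (18) gives in the same way $E_j\le E_{j-1}/4+\eta$. Hence all iterates satisfy $\|w_j\|_2\le8R+\frac32\Delta+2\eta\le25R$, and $E_{2J}\le3\eta$.

Finally, $p=P_\Omega(c-aF(p))$, so $\|z-p\|_2\le3a\ell\eta\le R$. Therefore
$$\|av+z-c\|_2=a\|F(z)-F(w)\|_2\le3a\ell(1+a\ell)\eta\le\xi .\qquad\square$$

**Algorithm 3**

**Initialization** Set $z_0=\tilde\zeta_0=0$.

**Iterations** For $k=1,\dots,K$

**0)** Set $c_k=\dfrac{A_{k-1}}{A_k}z_{k-1}$ and $y_k=P_\Omega\Big(c_k+\dfrac{a_k}{A_k}\tilde\zeta_{k-1}\Big)$.

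**1)** Compute $z_k$ and $v_k\in T(z_k)$ by Lemma 7.1, with $(a,c,y)=(a_k,c_k,y_k)$.

**2)** Set $\tilde\zeta_k=\dfrac{A_k}{a_k}(z_k-c_k)$.

**Theorem 7.2.** *Under a.1)–a.4), and for $0<\delta\le LR^2$, Algorithm 3 outputs $z_K\in\Omega$ and $v_K\in F(z_K)+\mathbf N_\Omega(z_K)$ with $\|v_K\|_2\le\delta$. It solves*
$$\mathcal O\Big(\Big(\frac{LR^2}\delta\Big)^{2/5}\Lambda^2\Big)$$
*linear systems and makes $\mathcal O\big((LR^2/\delta)^{2/5}\Lambda\big)$ evaluations of $F$ and $DF$.*

*Proof.* Let $p_k$ and $\zeta_k$ be the exact sequences of Lemma A.1, and let $\tilde p_k=(I+a_kT)^{-1}(c_k)$. Resolvents are non-expansive, so (16) and induction on $k$ give
$$\|z_k-p_k\|_2\le k\xi,\qquad\|\tilde p_k-p_k\|_2\le k\xi,\qquad\|\tilde\zeta_k-\zeta_k\|_2\le2k^2\xi .$$
The point projected in step 0) is therefore within $6k\xi$ of
$$\frac{A_{k-1}p_{k-1}+a_k\zeta_{k-1}}{A_k}=p_k-\frac{a_k}{A_k}(\zeta_k-\zeta_{k-1}),$$
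a vector of Euclidean norm at most $2R$. Since $K\xi\le R$, the hypotheses of Lemma 7.1 hold at each step of the induction. Moreover,
$$a_kL\|y_k-\tilde p_k\|_2\le\frac{5k^{3/2}}{2R}\Big(7k\xi+\frac5{2k}\|\zeta_k-\zeta_{k-1}\|_2\Big)\le18+\frac{7\sqrt k}R\|\zeta_k-\zeta_{k-1}\|_2 .$$
By Lemma A.1 and the Cauchy–Schwarz inequality, these quantities sum to at most $25K$. Lemma 7.1 now gives both counts.

Finally, by (16) and step 2),
$$A_K\|v_K\|_2\le\|\tilde\zeta_K\|_2+K\xi\le2R+2K^2\xi+K\xi\le5R .$$
Hence $\|v_K\|_2\le5LR^2/K^{5/2}\le\delta$. □

## A An estimate for the anchored proximal point method

The following estimate is the exact case of the analysis of Jiang and Yoon [16, Lemmas 3.2 and 4.1]. We include a proof for completeness.

**Lemma A.1.** *Let $T$ be maximal monotone, with $0\in T(z^*)$ and $\|z^*\|_2\le R$. Let $0=A_0<A_1<\cdots$ and $a_k=A_k-A_{k-1}$. Define $p_0=\zeta_0=0$ and*
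$$p_k=(I+a_kT)^{-1}\Big(\frac{A_{k-1}}{A_k}p_{k-1}\Big),\qquad\zeta_k=\frac{A_kp_k-A_{k-1}p_{k-1}}{a_k}.$$
*Then $\|p_k\|_2\le2R$, $\|\zeta_k\|_2\le2R$, and $\sum_k\|\zeta_k-\zeta_{k-1}\|_2^2\le R^2$.*

*Proof.* For $k\ge1$ let $g_k=-\zeta_k/A_k$, so that $g_k\in T(p_k)$, and put $V_k=\frac12\|\zeta_k\|_2^2-\langle\zeta_k,p_k\rangle$. We have
$$A_k(p_k-\zeta_k)=A_{k-1}(p_{k-1}-\zeta_k),\qquad p_k-p_{k-1}=\frac{a_k}{A_k}(\zeta_k-p_{k-1}).$$
For $k\ge2$, the second identity and monotonicity give $\langle g_k-g_{k-1},p_{k-1}-\zeta_k\rangle\le0$. Using the first identity, and $A_0=0$ when $k=1$, we obtain
$$\begin{aligned}V_k&=A_{k-1}\langle g_k,p_{k-1}-\zeta_k\rangle-\tfrac12\|\zeta_k\|_2^2\\&\le\langle\zeta_{k-1},\zeta_k-p_{k-1}\rangle-\tfrac12\|\zeta_k\|_2^2=V_{k-1}-\tfrac12\|\zeta_k-\zeta_{k-1}\|_2^2,\end{aligned}$$
where $V_0=0$. On the other hand, $\langle g_k,p_k-z^*\rangle\ge0$ gives $2V_k\ge\|\zeta_k-z^*\|_2^2-R^2$. Therefore
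$$\|\zeta_k-z^*\|_2^2+\sum_{i=1}^k\|\zeta_i-\zeta_{i-1}\|_2^2\le R^2 .$$
This bounds $\zeta_k$ and the sum. The bound on $p_k$ follows because $p_k$ is a convex combination of $\zeta_1,\dots,\zeta_k$. □

## References

[1] M. M. Alves, J. M. Pereira, and B. F. Svaiter. A search-free $O(1/k^{3/2})$ homotopy inexact proximal-Newton extragradient algorithm for monotone variational inequalities. arXiv:2308.05887, 2023.

[2] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, Philadelphia, 1994.

[3] O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.*, 47(4):3001–3026, 2009.

[4] R. Chandrasekaran. A special case of the complementary pivot problem. *Opsearch*, 7:263–268, 1970.

[5] C. Chen and O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.*, 5(2):97–138, 1996.

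[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[7] L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. In *Proc. FOCS*, 2021.

[8] X. Chen and S. Xiang. Computation of error bounds for P-matrix linear complementarity problems. *Math. Program.*, 106(3):513–525, 2006.

[9] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[10] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *Proc. FOCS*, 2018.

[11] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. In *Proc. FOCS*, 2016.

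[12] M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *Proc. FOCS*, 2017.

[13] R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Math. Program.*, 3:238–249, 1972.

[14] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *J. Comput. Math.*, 27(1):1–44, 2009.

[15] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13(3):865–888, 2002.

[16] R. Jiang and T. Yoon. Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.

[17] B. Keith and T. M. Surowiec. Proximal Galerkin: a structure-preserving finite element method for pointwise bound constraints. *Found. Comput. Math.*, published online, 2024.

[18] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, New York, 1980.

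[19] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 44:1–26, 1989.

[20] R. D. C. Monteiro and B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 22(3):914–935, 2012.

[21] R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *Proc. STOC*, 2014.

[22] M. R. Sicre and B. F. Svaiter. An $\mathcal O(1/k^{3/2})$ hybrid proximal extragradient primal-dual interior point method for non-linear monotone complementarity problems. Preprint.

[23] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In *Proc. STOC*, 2025. arXiv:2504.20619.

[24] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.

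[25] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
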